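# THE CLOSURE OF A CLASS OF MONOTONE LAWS UNDER HIGH-CONTRAST HOMOGENIZATION IN DIMENSION $d\ge 3$

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine the maximal monotone laws that are graph limits of effective laws of periodic composites, in dimension $d\ge3$ and with no bound on the contrast. The phases are drawn from an arbitrary class of monotone laws of $p$-growth that is invariant under changes of units. In conduction and in geometrically linear elasticity, a law is such a limit if and only if it obeys every linear inequality between products of fluxes and fields that holds throughout the class. Thus the div-curl identity is the only obstruction. In elasticity we also allow finitely many further materials of $p$-growth with prescribed limiting volume fractions. As applications we find the exact closures of the laws of nonsymmetric variational inequalities, of bilinearly coupled saddle functions, and of radial convex potentials.

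**1. Introduction.** This paper is concerned with the following question. We are given a supply of nonlinear materials, each described by a maximal monotone relation between a field $e$ (a strain or a gradient) and a flux $j$ (a stress or a current). Which relations can be obtained, in the limit, by mixing them?

One family of restrictions is classical. If $(e_i,j_i)$, $i=1,\dots,N$, are solutions in a periodic composite, then the products $\langle j_i,e_k\rangle$ commute with averaging. A linear inequality between these products that holds in every phase is therefore inherited by the mixture. Monotonicity and cyclic monotonicity are examples. We prove that *there is no other restriction*, provided that $d\ge3$, that the materials have $p$-growth, and that the supply is invariant under the changes of units $(e,j)\mapsto(\alpha e,\beta j)$. No symmetry, homogeneity or potential structure is required. In elasticity the theorem is quantitative: one may add further materials, which cannot be rescaled, in prescribed proportions, and the corresponding bounds are again exact.

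The invariance hypothesis makes the contrast unbounded, so we do not solve the $G$-closure problem for finitely many phases alone. We describe graph limits of effective laws, and not the nonlocal limits that unbounded coefficients can also produce. In conduction we do not prescribe volume fractions, and the conduction theorem is false in the plane.

Our motivation comes from Attouch and Wets [**4**]. They introduced epi/hypo-convergence in order to pass to the limit in problems that have no minimum principle, notably in the homogenization of variational inequalities with nonsymmetric monotone operators; see also [**5**]. A compactness theorem such as theirs shows that a class of problems is large enough to contain the limits. It does not say which members of the class actually occur. For constitutive laws in the above setting, we answer this for every initial class. The laws $A+\partial f$, with $A$ linear and of given angle, generate exactly the laws that are monotone along the weighted graphs satisfying a certain isoperimetric inequality. If the angle is not restricted, they generate every maximal monotone law. The integrands $f(\nabla u)+\gamma\nabla u\cdot\nabla v-h(\nabla v)$ generate exactly the laws of closed proper convex-concave functions.

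In §2 we review monotone laws and composites. The closure theorem is stated in §3. In §4 we show how to assemble a composite from separate pieces once an algebraic balance condition is met, and in §5 we show that this condition can always be met. The applications are in §6. The Appendix contains the two algebraic lemmas on which the proof rests.

The homogenization of monotone operators goes back to Tartar [**20**] and, for multivalued laws, to [**10**]. For uniformly bounded classes, Raitums [**18**] reduces general limits to periodic ones. Bounds obtained by compensated compactness, and the question of their optimality, are discussed in [**16**, **20**]. The nearest predecessors of our theorem concern linear laws. Marino and Spagnolo [**15**] obtain every symmetric conductivity from isotropic ones, even with bounded contrast. Milton and Cherkaev [**17**] obtain every elasticity tensor from stiff and soft isotropic phases. Camar-Eddine and Seppecher [**8**, **9**] determine the closures, nonlocal terms included, of the quadratic diffusion and elasticity functionals. From [**8**, **9**, **17**] we take the use of thin wires and bars that avoid one another in three dimensions. We measure errors with Fitzpatrick's function [**12**]; representations of this kind were used in homogenization in [**13**, **14**]. The averaging in Lemma A.3 is a Følner argument. The principle that a first moment is the only obstruction to closing up a chain with real coefficients appears, for surfaces, in work of Burago and Ivanov [**7**]; see also [**11**].

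**2. Monotone laws and composites.** Throughout, $d\ge3$, $1<p<\infty$ and $1/p+1/q=1$. We write $Y=\,]0,1[^d$ and $b_1,\dots,b_d$ for the standard basis. Periodic means $\mathbb Z^d$-periodic. The unknown $u$ takes values in $\mathbb R^m$, and $\langle j,e\rangle=\operatorname{tr}(je^T)$. We treat two cases together.

(E) *Elasticity.* Here $m=d$, $W$ is the space of symmetric $d\times d$ matrices, $Du=\frac12(\nabla u+\nabla u^T)$, and $[j,e]=\langle j,e\rangle$.

(C) *Conduction with $m\ge1$ potentials.* Here $W=\mathbb R^{m\times d}$, $Du=\nabla u$, and $[j,e]$ is the $m\times m$ matrix $je^T$.

The kernel of $D$ is denoted by $\mathcal R$. It consists of the infinitesimal rigid motions in case (E), and of the constants in case (C).

A pair of periodic $W$-valued fields $(e,j)$ is *admissible, with mean* $(\bar e,\bar j)$, if $e=Du$ with $u(y)-\bar ey$ periodic and locally in $W^{1,p}$, and if $j$ is locally in $L^q$, divergence free, and of mean $\bar j$. Integration by parts gives the div-curl identity

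$$\int_Y[j,e]\,dy=[\bar j,\bar e].\tag{2.1}$$

No relation between $e$ and $j$ is assumed, so (2.1) applies to the flux of one pair and the field of another.

A *law* is a maximal monotone set $T\subset W\times W$. Laws $T_\nu$ *converge* to a law $T$ if every point of $T$ is a limit of points of the $T_\nu$. By maximality, this is the usual graph convergence [**3**]. A law is *standard* if it has $p$-growth, that is, if for some $c,C>0$

$$\langle j,e\rangle\ge c(|e|^p+|j|^q)-C\quad\text{for all }(e,j)\in T.\tag{2.2}$$

For $\alpha,\beta>0$ we put $T^{\alpha,\beta}=\{(\alpha e,\beta j)\mid(e,j)\in T\}$. A *class* is a nonempty set of standard laws that is invariant under all these changes of units. The constants in (2.2) may vary within a class.

A *composite* is a periodic measurable map $y\mapsto T(y)$ whose values are finitely many standard laws. Its *effective law* $T^{\rm eff}$ is the set of means of the admissible pairs with $(e(y),j(y))\in T(y)$ a.e. The next fact is well known.

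2.3 PROPOSITION. *The effective law of a composite is maximal monotone.*

PROOF. Monotonicity follows from (2.1). Let $\mathcal T$ be the operator from $L^p(Y;W)$ to $L^q(Y;W)$ defined pointwise by $T(y)$. It is maximal monotone, since the equation $j+|e|^{p-2}e=f$ can be solved pointwise. By (2.2) it is coercive and bounded on bounded sets, hence everywhere defined.

The admissible fields $e$ form a closed subspace $\mathcal E$ of $L^p$, by Korn's inequality in case (E). Its annihilator $\mathcal E^\perp$ consists of the divergence free fields of mean zero. By the sum theorem and the surjectivity theorem for coercive operators [**21**, Chapter 32], the operator $e\mapsto\mathcal Te+\bar e+\mathcal E^\perp$, with domain $\mathcal E$, is onto. A constant right-hand side $\zeta\in W$ gives a point of $T^{\rm eff}$ with $\bar e+\bar j=\zeta$. Minty's criterion applies. □

The *gap function* of a law is its Fitzpatrick function minus the pairing:

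$$g_T(e,j)=\sup_{(e',j')\in T}\langle j-j',e'-e\rangle.\tag{2.4}$$

2.5 LEMMA. *Suppose $T$ is a law.*

(i) *We have $g_T=0$ on $T$, and $\operatorname{dist}^2((e,j),T)\le2g_T(e,j)$ everywhere.*

(ii) *We have $g_{T^{\alpha,\beta}}(\alpha e,\beta j)=\alpha\beta\,g_T(e,j)$.*

(iii) *If $T$ is standard, then $g_T$ is continuous and $g_T(e,j)\le C(1+|e|^p+|j|^q)$.*

(iv) *For every composite and every admissible pair, $g_{T^{\rm eff}}(\bar e,\bar j)\le\int_Yg_{T(y)}(e,j)\,dy$.*

PROOF. The first assertion of (i) is monotonicity. For the second, use in (2.4) the point of $T$ with $e'+j'=e+j$. Part (ii) is immediate. The bound in (iii) follows from (2.2) and Young's inequality. Then $g_T(e,j)+\langle j,e\rangle$ is finite and convex, hence continuous.

For (iv), let $(e',j')$ be admissible with values in $T(y)$. By (2.1),
$$\langle\bar j-\bar j',\bar e'-\bar e\rangle=\int_Y\langle j-j',e'-e\rangle\le\int_Yg_{T(y)}(e,j).\qquad\square$$

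No constant in (i) or (iv) depends on the contrast. This is what will allow us to work with approximate solutions.

**3. The closure theorem.** To an $N$-tuple $z=(e_i,j_i)_{i\le N}$ of points of $W\times W$ we associate its *Gram matrix*
$$G(z)=\big([j_i,e_k]\big)_{i,k\le N}.$$
It has order $N$ in case (E) and $mN$ in case (C), and it need not be symmetric. For a matrix $M$ of the same order, let $M\cdot G=\operatorname{tr}(MG^T)$ and

$$\omega_T(M)=\inf_{z\in T^N}M\cdot G(z)\ \in[-\infty,+\infty[.\tag{3.1}$$

The *polar* $\mathcal F^\circ$ of a class $\mathcal F$ is the set of the matrices $M$, for all $N$, such that $\omega_S(M)\ge0$ for every $S\in\mathcal F$.

Let $\mathcal F$ be a class, let $S_1,\dots,S_r$ be standard laws, $r\ge0$, and let $\theta_l>0$ with $\sum\theta_l\le1$. We consider sequences of composites whose cells are partitioned into sets $Y_0^\nu,\dots,Y_r^\nu$ as follows. On $Y_0^\nu$ the laws belong to $\mathcal F$. For $l\ge1$, the law on $Y_l^\nu$ is $S_l$, and $|Y_l^\nu|\to\theta_l$. A law is *attainable* if it is the limit of the effective laws of such a sequence. It need not be standard. When $r=0$, we denote the set of attainable laws by $\operatorname{cl}\mathcal F$.

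3.2 THEOREM. *Suppose $d\ge3$, and that we are in case* (E), *or in case* (C) *with $r=0$. Then a law $T$ is attainable if and only if*

$$\omega_T(M)\ge\sum_{l=1}^r\theta_l\,\omega_{S_l}(M)\quad\text{for all }M\in\mathcal F^\circ.\tag{3.3}$$

*In particular, in both cases, $T\in\operatorname{cl}\mathcal F$ if and only if $T$ satisfies every inequality $M\cdot G\ge0$ that all members of $\mathcal F$ satisfy.*

PROOF OF NECESSITY. Let $z\in T^N$. It is the limit of tuples $z^\nu$ of points of the effective laws. Let $z^\nu(y)$ be the corresponding tuples of admissible pairs. For $M\in\mathcal F^\circ$, (2.1) gives
$$M\cdot G(z^\nu)=\int_YM\cdot G(z^\nu(y))\,dy\ge\sum_{l=1}^r|Y_l^\nu|\,\omega_{S_l}(M).$$
Now let $\nu\to\infty$. □

Sufficiency is proved in §5. We first record a consequence and two examples.

3.4 COROLLARY. *Suppose we are in case* (E), *or in case* (C) *with $m=1$ and $r=0$. If $T$ is attainable, then so is $L^*TL$ for every linear automorphism $L$ of $W$.*

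PROOF. The law $L^*TL=\{(L^{-1}e,L^*j)\mid(e,j)\in T\}$ has the same Gram matrices as $T$. □

For instance, take $r=1$ and $\theta_1=1$ in case (E). Any standard material $S$ can then be turned into $L^*SL$ by adding a vanishing volume of materials from any class. If instead $r=0$ and $\mathcal F$ consists of the positive multiples of one symmetric positive definite tensor, we obtain all such tensors, as in [**17**]. In conduction, a reflection $L$ reverses the sign of a Hall term; compare [**6**].

3.5 EXAMPLE. The volume fractions do matter. In case (E), with $p=2$, let $\mathcal F$ consist of the positive multiples of the identity. Take one further material $S(e)=e+P(e)$, in proportion $\theta$, where $P$ is the projection on the unit ball. Then $S^{\alpha,\beta}$ is attainable if and only if $\alpha\beta\le\theta$.

Indeed, $\omega_{S^{\alpha,\beta}}=\alpha\beta\,\omega_S$, and $\omega_S\le0$ because $(0,0)\in S$. This proves sufficiency. For necessity we need $M\in\mathcal F^\circ$ with $-\infty<\omega_S(M)<0$. Take
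$$M\cdot G=\tfrac1{10}(G_{11}+G_{22})+G_{21}-G_{12}.$$
On $S$ this is at least $\frac1{10}(|e_1|^2+|e_2|^2)-|e_1|-|e_2|$, and it equals $-\frac15$ when $|e_1|=1$ and $e_2=2e_1$.

3.6 EXAMPLE. In case (C) the theorem fails for $d=2$. Let $R$ be the rotation by $\pi/2$ and let $\mathcal F=\{\lambda(I+R)\mid\lambda>0\}$. The law $I-R$ has the same Gram matrices as $I+R$. In any composite, the solutions $e_1,e_2$ with means $b_1,b_2$ satisfy $\det(e_1,e_2)>0$ a.e., by a theorem of Alessandrini and Nesi [**1**]. Hence
$$\langle\bar j_1,b_2\rangle-\langle\bar j_2,b_1\rangle=2\int_Y\lambda(y)\det(e_1,e_2)\,dy>0.$$
For $I-R$ the left-hand side is $-2$, so this law is not attainable.

**4. Networks.** We fix $N$ and a standard law $S_0$, and we call the laws $S_0^{\alpha,\beta}$ *auxiliary*. We shall construct $N$ approximate solutions in the same composite. Accordingly, $u=(u_i)$ and $j=(j_i)$ now denote $N$-tuples of fields, and $g_S(z)=\sum_ig_S(e_i,j_i)$.

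Potentials and forces lie in $V=(\mathbb R^m)^N$. For vectors of $\mathbb R^m$ we put $[c,v]=c\cdot v$ in case (E), and $[c,v]=cv^T$ in case (C). A *charge* is a finitely supported function $\rho:V\to V$ with $\sum_v\rho(v)=0$. We write $c\,\delta_v$ for the function equal to $c$ at $v$ and to zero elsewhere. The *moment* of a charge is the matrix
$$\mu(\rho)=-\sum_v\big([\rho(v)_i,v_k]\big)_{i,k}.$$

A *box* is a closed rectangular parallelepiped with nonempty interior. An *element* consists of the following data:

(a) a box $K$ and a standard law $S$;

(b) finitely many disjoint boxes $B\subset K$, the *terminals*, each with a face in $\partial K$;

(c) a smooth $V$-valued function $u$, defined near $K$ and equal to a constant $v_B$ near each terminal $B$;

(d) a field $j\in L^q(\mathbb R^d;W^N)$ that vanishes outside $K$, and whose divergence in $\mathbb R^d$ is an $L^q$ function that vanishes outside the terminals.

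We call $v_B$ the *potential* of $B$, the function $1_B\operatorname{div}j$ its *load*, and $c_B=\int_B\operatorname{div}j$ its *force*. The element has *charge* $\rho=\sum_Bc_B\delta_{v_B}$ and *cost* $\int_Kg_S(Du,j)$. Integration by parts gives

$$\mu(\rho)=\int_KG(Du,j)\,dy.\tag{4.1}$$

Adding a constant to $u$ translates the charge and does not change the cost. Also, for $\alpha,\beta,\ell>0$, we may transport an element to $y_0+\ell K$ by replacing $u$, $j$, $S$ with

$$\alpha\,u\Big(\frac{y-y_0}\ell\Big),\qquad\beta\ell^{1-d}\,j\Big(\frac{y-y_0}\ell\Big),\qquad S^{\alpha/\ell,\ \beta\ell^{1-d}}.\tag{4.2}$$

This multiplies the potentials by $\alpha$, the forces by $\beta$, and the cost by $\alpha\beta$. In particular, at the price of a change of units, an element can be made as small as we like without changing its charge or its cost.

We use three kinds of elements: blocks, dipoles and rods. Note that on any box $B$, every linear form on $\mathcal R$ is given by integration against $1_B\psi$ for a unique $\psi\in\mathcal R$.

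4.3 LEMMA (blocks). *Suppose $K$ is a box, $S$ is a standard law and $z=(\hat e_i,\hat j_i)_{i\le N}$. Then there is a sequence of elements with box $K$ and law $S$ whose moments tend to $|K|G(z)$, whose costs tend to $|K|g_S(z)$, and whose terminals have total volume tending to zero. If the $\hat e_i$ and the vertices of $K$ are rational, so are the potentials.*

PROOF. Cut $K$ into $n^d$ congruent boxes homothetic to $K$. Let $Q$ run through those that touch $\partial K$. Let $y_Q$ be the center of a face of $Q$ lying in $\partial K$. The terminal $B_Q$ is the image of $Q$ under the homothety of center $y_Q$ and ratio $1/4$. Constants below do not depend on $n$.

Choose smooth cutoffs $\zeta_Q$ with disjoint supports such that $\zeta_Q=1$ near $B_Q$, $\zeta_Q=0$ on $K\setminus Q$, and $|\nabla\zeta_Q|\le Cn$. Put
$$u_i(y)=\hat e_i\Big(y+\sum_Q\zeta_Q(y)(y_Q-y)\Big).$$
Then $u_i=\hat e_iy_Q$ near $B_Q$, $|Du_i|\le C$ on $K$, and $Du_i=\hat e_i$ on the inner boxes.

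Next choose a smooth cutoff $\chi$, supported in the interior of $K$ and equal to $1$ on the inner boxes, with $|\nabla\chi|\le Cn$. Let $f_{i,Q}=1_{B_Q}\psi$, with $\psi\in\mathcal R$, have the same action on $\mathcal R$ as $1_Q\,\hat j_i\nabla\chi$. Each pair $(Q,B_Q)$ is homothetic to one of $2d$ fixed pairs, and $\mathcal R$ is invariant under homotheties. Hence $|f_{i,Q}|\le Cn$. Lemma A.1 gives $j_{i,Q}$, supported in $Q$, with
$$\operatorname{div}j_{i,Q}=f_{i,Q}-1_Q\,\hat j_i\nabla\chi,\qquad\int|j_{i,Q}|^q\le C|Q|.$$
The fields $j_i=\chi\hat j_i+\sum_Qj_{i,Q}$ satisfy (d).

We have $(Du,j)=z$ on the inner boxes. The integral of $1+|Du|^p+|j|^q$ over the other boxes is at most $C/n$. The assertions follow from (4.1) and Lemma 2.5(iii). □

4.4 LEMMA (dipoles). *There is a constant $C$ such that, for all nonzero $c,v\in V$, the charge $c(\delta_0-\delta_v)$ is that of an element with an auxiliary law and with cost at most $C|c||v|$.*

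PROOF. By (4.2) we may assume $|c|=|v|=1$. Fix a box with two terminals $B,B'$, and a smooth $\varphi$ equal to $0$ near $B$ and to $1$ near $B'$. Put $u=\varphi v$. Give $B$ the load $1_Bc/|B|$. Give $B'$ the load $1_{B'}\psi$, $\psi\in\mathcal R^N$, that has the opposite action on $\mathcal R$. Lemma A.1 provides $j$, bounded in $L^q$ independently of $c$. Take the law $S_0$ and use Lemma 2.5(iii). □

4.5 LEMMA (rods). *Suppose we are in case* (E). *Let $[a,a']$ be a segment with unit direction $t$, let $\sigma\in\mathbb R^N$, and let $v,v'\in V$ satisfy $(v_k-v'_k)\cdot t=0$ for all $k$. Then every neighborhood of the segment contains an element with an auxiliary law, with arbitrarily small cost, and with two terminals of potentials $v$ and $v'$. Their loads act on $\mathcal R$ like the point forces $(\sigma_it)_i$ at $a$ and $-(\sigma_it)_i$ at $a'$.*

The charge of such a rod is

$$(\sigma_it)_i\,(\delta_v-\delta_{v'}),\qquad\text{where }(v_k-v_k')\cdot t=0\text{ for all }k.\tag{4.6}$$

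PROOF. We may assume $v=0$, and choose coordinates with $a=0$, $t=b_1$ and $a'=Lb_1$. Let $K=[0,L]\times[-h,h]^{d-1}$, with terminals $K\cap\{y_1\le L/4\}$ and $K\cap\{y_1\ge3L/4\}$. Let $\varphi$ be smooth, equal to $0$ below $L/3$ and to $1$ above $2L/3$. Let $\chi$ be smooth, supported in $]0,L[$ and equal to $1$ on $[L/4,3L/4]$. Put
$$u_k=\varphi(y_1)v'_k-\varphi'(y_1)(v_k'\cdot y)\,b_1,\qquad j_i=\sigma_i(2h)^{1-d}\chi(y_1)\,1_K\,b_1b_1^T.$$
Then $Du_k=-\varphi''(y_1)(v'_k\cdot y)\,b_1b_1^T$. This is $O(h)$ on $K$, because $v_k'\perp b_1$.

Moreover, $\operatorname{div}j_i=\sigma_i(2h)^{1-d}\chi'(y_1)1_Kb_1$. For $\psi\in\mathcal R$, the function $b_1\cdot\psi$ is affine and independent of $y_1$. So the loads act as stated. With the law $S_0^{h,\,h^{1-d}}$, Lemma 2.5 bounds the cost by $C|K|h^{2-d}=O(h)$. □

Given $z=(\bar e_i,\bar j_i)_{i\le N}$ and $y\in\mathbb R^d$, we write $Ey=(\bar e_iy)_i$ and $Jy=(\bar j_iy)_i$. Both lie in $V$. The charge that we have to imitate is

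$$\rho_z=\sum_{s=1}^dJb_s\,(\delta_0-\delta_{Eb_s}),\qquad\text{for which }\mu(\rho_z)=G(z).\tag{4.7}$$

4.8 PROPOSITION. *Suppose finitely many elements have disjoint boxes contained in $Y$, total cost $\Gamma$, and total charge $\pi*\rho_z$, where $\pi$ is a finitely supported probability measure on $V$. Then for every $\varepsilon>0$ there is a composite such that*
$$g_{T^{\rm eff}}(z)\le\Gamma+\varepsilon.$$
*In this composite the law of each element fills its box, except for the terminals and a further set of total measure less than $\varepsilon$. The rest of the cell carries auxiliary laws.*

PROOF. The idea is to join all terminals that have the same potential by a perfect conductor, or by a rigid frame.

*Step* 1. We first add terminals that link adjacent cells. For each $s\le d$ and each $o$ in the support of $\pi$, choose a small box $P\subset Y$. These boxes are to be disjoint from each other and from the elements. Put $f_P=\pi(o)Jb_s\,1_P/|P|$. We regard $P$ as a terminal with potential $o$ and load $-f_P$. We regard $P+b_s$ as a terminal with potential $o+Eb_s$ and load $f_P(\cdot-b_s)$.

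Call *node* $v$ the set of all terminals of potential $v$. By the hypothesis on the charge, the total force at every node is zero.

*Step* 2. In case (E) we must also balance the torques. The torque of a load $(f_i)$ is the tuple of the skew parts of $\int f_i\,y^Tdy$. For an element, $\int(\operatorname{div}j_i)y^T=-\int j_i$ is symmetric. For the terminals of Step 1, the corresponding integrals add up to $\bar j_i$, which is also symmetric. So the torques of the nodes have sum zero.

Suppose $v_k-v'_k\in\mathbb Rb_l$ for some $l$ and all $k$. Take $s\ne l$ and $s'\ne s$. In the unused part of $Y$, place two rods of direction $b_s$ and end potentials $v,v'$, the second being a small translate of the first in the direction $b_{s'}$. Give them the tensions $\sigma$ and $-\sigma$. Together they exert no force on either node. They add to node $v$ an arbitrary tuple of multiples of the skew part of $b_sb_{s'}^T$, and to node $v'$ the opposite torque.

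These skew parts span all skew matrices. Hence any torque can be transferred from $v$ to $v'$. Any potential is linked to $0$ by at most $d$ such steps, so we can transfer every torque to node $0$, where they cancel. We take these finitely many rods disjoint, with total cost below $\varepsilon/2$, and count them among the elements.

In both cases, the total load $f^v$ of each node now annihilates $\mathcal R$.

*Step* 3. We construct $u$. Let $\mathcal K$ be the union of all integer translates of the boxes of the elements and of the boxes $P$. Its complement is open and connected. For each node $v$, choose a point outside $\mathcal K$. Join it to each terminal of the node by a polygonal path that meets $\mathcal K$ only at its endpoint. We take all endpoints distinct modulo $\mathbb Z^d$.

Since $d\ge3$, a small perturbation of the vertices ensures the following: a path of node $v$ does not meet the translate by $n\in\mathbb Z^d$ of a path of node $v'$, unless $v'=v$ and $n=0$. Let $C_v$ be the union of the paths and terminals of node $v$. It is compact and connected.

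Near the translate $K+n$ of the box of an element with function $u^K$, prescribe $u=u^K(\cdot-n)+En$. Near $C_v+n$, prescribe $u=v+En$. Two of these compact sets can meet only in translates of terminals. Near those, the prescriptions agree, by (c) and Step 1. So they define a smooth function on a periodic neighborhood of the union of these sets, and $u-Ey$ is periodic. Multiply $u-Ey$ by a periodic cutoff equal to $1$ near that union. This gives a smooth $u$ on $\mathbb R^d$ with the same properties.

*Step* 4. We construct $j$. Cover $C_v$ by a connected finite union $O_v$ of small open balls on which $Du=0$. By Lemma A.1, there is $j^v$ supported in $O_v$ with $\operatorname{div}j^v=-f^v$. Let $\tilde j$ be the sum of the $j^v$ and of the fluxes of the elements. It has compact support, and
$$\operatorname{div}\tilde j=\sum_P\big(f_P-f_P(\cdot-b_s)\big).$$
Therefore $j=\sum_{n\in\mathbb Z^d}\tilde j(\cdot-n)$ is periodic and divergence free. Its mean is given by
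$$\int\tilde j_i=-\int(\operatorname{div}\tilde j_i)\,y^T=\sum_{o,s}\pi(o)\,\bar j_ib_sb_s^T=\bar j_i.$$
Thus $(Du,j)$ is a tuple of admissible pairs with mean $z$.

*Step* 5. Let $O$ be the union of the sets $O_v+n$. On $O$ we have $Du=0$, and we put there the law $S_0^{\lambda,1}$. On $K\setminus O$ the fields are those of the element with box $K$, and we keep its law. On the rest of the cell we have $j=0$, and we put there the law $S_0^{1,\lambda}$. Since gap functions are nonnegative, Lemma 2.5 gives
$$g_{T^{\rm eff}}(z)\le\Gamma+\frac\varepsilon2+\lambda\int_Y\big(g_{S_0}(0,j)+g_{S_0}(Du,0)\big)\,dy.$$
The integral is finite and independent of $\lambda$, so we take $\lambda$ small. The assertion about volumes holds if the balls in Step 4 are small enough. □

**5. Proof of the closure theorem.** It remains to show that (3.3) is sufficient. Fix $S_0\in\mathcal F$, so that all auxiliary laws belong to $\mathcal F$. Fix also $z=(e_i,j_i)\in T^N$ and $0<\varepsilon<1$. Constants below do not depend on $\varepsilon$.

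We first match the moment of $\rho_z$. We then match the charge itself, by different methods in the two cases.

*Step* 1. The matrix $G(z)$ lies in the closure of the convex set
$$\sum_{l=1}^r\theta_l\operatorname{conv}G(S_l^N)+\operatorname{cone}\bigcup_{S\in\mathcal F}G(S^N),$$
where cone denotes the convex cone generated. Otherwise, some $M$ makes $M\cdot G(z)$ strictly smaller than the infimum of $M\cdot G$ over this set. That infimum is then finite. Hence $M\in\mathcal F^\circ$ and the infimum equals $\sum\theta_l\omega_{S_l}(M)$, contrary to (3.3).

Put $z'=(e_i,(1-\varepsilon)j_i)$. We obtain finitely many laws $R_a$, tuples $z_a\in R_a^N$ and weights $w_a>0$ such that
$$\Big|G(z')-\sum_aw_aG(z_a)\Big|<\varepsilon.$$
The indices fall into groups $0,\dots,r$. In group $l\ge1$ we have $R_a=S_l$, and the weights add up to $(1-\varepsilon)\theta_l$. In group $0$ we have $R_a\in\mathcal F$. There, a change of units multiplies $G(z_a)$ by any positive number we wish, so we may reduce the weights until $\sum_aw_a<1$.

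Choose disjoint boxes $K_a\subset Y$ with rational vertices and with volumes close to $w_a$. Parallel slabs will do. Move the $e$-components of $z'$ and of the $z_a$ to nearby rational matrices, and keep the same names. Now apply Lemma 4.3 to each triple $(K_a,R_a,z_a)$. Since the $g_{R_a}$ are continuous and vanish on $R_a$, we can arrange that:

- the blocks have rational potentials and total cost less than $\varepsilon$;
- their total moment is within $\varepsilon$ of $G(z')$, and $|z'-z|\le C\varepsilon$;
- their terminals have total volume less than $\varepsilon$, and $\sum_a\big||K_a|-w_a\big|<\varepsilon$.

The dipole $c(\delta_0-\delta_v)$ has moment $([c_i,v_k])_{i,k}$. Every matrix unit has this form, with $c$ and $v$ coordinate vectors of $V$. So we can correct the moment exactly by adding dipoles with integer potentials and total cost at most $C\varepsilon$. By (4.2) they fit in the unused part of $Y$.

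We now have disjoint elements of total cost at most $C\varepsilon$. If $\rho$ is their total charge, then $\rho_{z'}-\rho$ has rational support and, by (4.7), zero moment.

*Step* 2. Suppose we are in case (E). By Lemma A.2, $\rho_{z'}-\rho$ is a finite sum of charges (4.6). Realize them by disjoint rods in the unused part of $Y$, with total cost less than $\varepsilon$. The total charge is now $\rho_{z'}$.

Proposition 4.8, with $\pi$ the unit mass at $0$, gives a composite with $g_{T^{\rm eff}}(z')\le C\varepsilon$. The blocks have not been rescaled. Hence $S_l$ fills a set whose measure is within $C\varepsilon$ of $\theta_l$, and the remaining laws belong to $\mathcal F$.

*Step* 3. Suppose we are in case (C), with $r=0$. By Lemma A.3, there is a finitely supported probability measure $\pi$ such that $\pi*(\rho_{z'}-\rho)$ is a finite sum of translates of dipole charges with $\sum|c||v|\le\varepsilon$. Realize these by Lemma 4.4.

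For each $o$ in the support of $\pi$, take a copy of every element of Step 1. Apply (4.2) to it with $\alpha=1$ and $\beta=\pi(o)$, and add $o$ to its function $u$. The copies have total charge $\pi*\rho$ and the same total cost as the originals.

Shrink the copies and the new dipoles so that they are disjoint and lie in $Y$. All their laws belong to $\mathcal F$. Their total charge is $\pi*\rho_{z'}$, and their total cost is at most $C\varepsilon$. Proposition 4.8 again gives a composite with $g_{T^{\rm eff}}(z')\le C\varepsilon$.

*Step* 4. By Proposition 2.3 and Lemma 2.5(i), every point of $z$ is within $C\sqrt\varepsilon$ of $T^{\rm eff}$. Choose a sequence dense in $T$. Apply the construction to its first $\nu$ points, with $\varepsilon$ so small that these distances, and the errors in the volume fractions, are less than $1/\nu$. Every point of $T$ is then a limit of points of the effective laws. This completes the proof of Theorem 3.2. □

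**6. Variational inequalities and saddle functions.** In this section $p=2$ and $r=0$. By Theorem 3.2, finding a closure amounts to computing a polar. We shall use the fact that inequalities $M\cdot G\ge0$ pass to limits of points. In particular, let $f_\lambda$ be the Yosida approximate of a closed proper convex function $f$. If $(e,j)\in\partial f$, then $j=\nabla f_\lambda(e+\lambda j)$. So an inequality that holds on $\lambda I+\nabla f_\lambda$ for all $\lambda>0$ holds on $\partial f$.

A *circulation* is a family of weights $w_{ik}\ge0$, $i\ne k$, such that $\sum_kw_{ik}=\sum_kw_{ki}$ for every $i$. We put

$$B_w(j,e)=\sum_{i,k}w_{ik}\langle j_i,e_i-e_k\rangle.\tag{6.1}$$

The symmetric part of this bilinear form is $\frac12\sum w_{ik}\langle j_i-j_k,e_i-e_k\rangle$. The next lemma is a dual form of cyclic monotonicity.

6.2 LEMMA. *On a nonzero Euclidean space, the form $\sum M_{ik}\langle j_i,e_k\rangle$ is nonnegative on the subdifferentials of all closed proper convex functions if and only if it equals $B_w$ for a circulation $w$.*

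PROOF. On $\partial f$ we have $B_w\ge\sum w_{ik}(f(e_i)-f(e_k))=0$.

Conversely, indicator functions of points show that the row sums of $M$ vanish, and linear functions show that the column sums vanish. Let $i\ne k$ and let $n$ be a unit vector. Take $e_k=n$, $j_i=-n$, and all other components zero. These points lie in the subdifferential of the indicator function of $\{\langle n,\cdot\rangle\ge0\}$. Hence $w_{ik}=-M_{ik}\ge0$. □

For $0\le\kappa<\infty$, let $\mathcal V_\kappa$ consist of the laws $A+\partial f$, where $f$ is finite and convex with at most quadratic growth, and $A$ is a positive definite linear map such that

$$|\langle Ax,x'\rangle-\langle Ax',x\rangle|\le\kappa\big(\langle Ax,x\rangle+\langle Ax',x'\rangle\big)\quad\text{for all }x,x'\in W.\tag{6.3}$$

Thus $A$ has angle at most $\arctan\kappa$. Let $\mathcal V_\infty=\bigcup_\kappa\mathcal V_\kappa$. These laws are strongly monotone with linear growth, and each $\mathcal V_\kappa$ is a class. They are the laws of the variational inequalities
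$$\int\langle A(y)Du,Dv-Du\rangle+\int f(y,Dv)-\int f(y,Du)\ge0.$$

6.4 THEOREM. *Suppose we are in case* (E), *or in case* (C) *with $m=1$. For $\kappa<\infty$, a law belongs to $\operatorname{cl}\mathcal V_\kappa$ if and only if it satisfies $B_w\ge0$ for every circulation $w$ such that*

$$\kappa\Big|\sum w_{ik}(x_iy_k-x_ky_i)\Big|\le\frac12\sum w_{ik}\big((x_i-x_k)^2+(y_i-y_k)^2\big)\quad\text{for all }x,y\in\mathbb R^N.\tag{6.5}$$

*Moreover, $\operatorname{cl}\mathcal V_\infty$ is the set of all maximal monotone laws.*

Condition (6.5) bounds the signed area of every planar drawing of the weighted graph by its energy.

PROOF. Let $A$ be as in (6.3). Take a basis that is orthonormal for its symmetric part and puts its skew part in normal form. Then $\langle A\cdot,\cdot\rangle$ is a direct sum of planar forms
$$\big((x,y),(x',y')\big)\mapsto xx'+yy'+\kappa'(xy'-yx'),\qquad|\kappa'|\le\kappa,$$
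and possibly one form $xx'$. Every such $\kappa'$ occurs for some $A$. A planar block contributes to $B_w(Ae,e)$ the amount
$$\frac12\sum w_{ik}\big((x_i-x_k)^2+(y_i-y_k)^2\big)-\kappa'\sum w_{ik}(x_iy_k-x_ky_i).$$
So $B_w\ge0$ on all these $A$ if and only if (6.5) holds.

An element of $\mathcal V_\kappa^\circ$ is nonnegative on all subdifferentials and on all these $A$. By Lemma 6.2, it is a form $B_w$ satisfying (6.5). Conversely, such a form is nonnegative on $A+\partial f$, because it is linear in $j$. This identifies the polar, and Theorem 3.2 applies.

If (6.5) holds for all $\kappa$, then $w$ is symmetric. In that case $B_w=\frac12\sum w_{ik}\langle j_i-j_k,e_i-e_k\rangle$, which is nonnegative on every monotone law. □

The directed cycle of length $n\ge3$ satisfies (6.5) exactly when $\kappa\le\tan(\pi/n)$, as one sees by diagonalizing it. The limit laws are then $n$-cyclically monotone, in agreement with Asplund's criterion [**2**] for linear maps. The next corollary gives an explicit angle that suffices for a uniformly monotone law.

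6.6 COROLLARY. *In the setting of Theorem* 6.4, *suppose $T$ is strongly monotone with constant $c>0$ and Lipschitz with constant $L>c$. Then $T\in\operatorname{cl}\mathcal V_\kappa$ for $\kappa=\sqrt{L^2-c^2}/c$.*

PROOF. Let $w$ satisfy (6.5). Let $B^s$ and $B^a$ be the symmetric and skew parts of $B_w$, and put $\|x\|^2=B^s(x,x)$. Summing (6.5) over coordinates and rescaling, we get $\kappa|B^a(x,y)|\le\|x\|\|y\|$.

Take points $(e_i,j_i)\in T$. If $\|e\|=0$, then $B_w(j,e)=0$. Otherwise let $t=B^s(j,e)/\|e\|^2$. Then $t\ge c$, and
$$\|j-te\|^2=\|j\|^2-t^2\|e\|^2\le(L^2-c^2)\|e\|^2.$$
Hence $B_w(j,e)=t\|e\|^2+B^a(j-te,e)\ge0$. □

We turn to saddle functions. Take case (C) with $m=2$, and write $e=(\xi,\zeta)$ and $j=(\sigma,\tau)$. A closed proper convex-concave function $F$ on $\mathbb R^d\times\mathbb R^d$ defines the law
$$T_F=\{((\xi,\zeta),(\sigma,\tau))\mid(\sigma,-\tau)\in\partial F(\xi,\zeta)\}.$$
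Let $\mathcal L$ be the class of the laws $T_F$ with
$$F(\xi,\zeta)=f(\xi)+\gamma\,\xi\cdot\zeta-h(\zeta),$$
where $\gamma\in\mathbb R$, and $f,h$ are finite and strongly convex with at most quadratic growth.

6.7 THEOREM. *A law belongs to $\operatorname{cl}\mathcal L$ if and only if it equals $T_F$ for a closed proper convex-concave function $F$.*

PROOF. By partial conjugation, a law has the form $T_F$ if and only if the relation $(\xi,\tau)\mapsto(\sigma,\zeta)$ is the subdifferential of a closed proper convex function. This relation is maximal monotone, so it is equivalent to ask that it be cyclically monotone [**19**, Theorems 24.8, 34.2 and 37.5].

Split $G$ into the four $N\times N$ matrices
$$G^{11}=(\sigma_i\cdot\xi_k),\quad G^{12}=(\sigma_i\cdot\zeta_k),\quad G^{21}=(\tau_i\cdot\xi_k),\quad G^{22}=(\tau_i\cdot\zeta_k),$$
and split $M$ likewise. The scalar products of the above relation form the matrix $H=G^{11}+(G^{22})^T$. Its cyclic monotonicity is therefore a family of inequalities $M\cdot G\ge0$. They hold on $\mathcal L$, hence on $\operatorname{cl}\mathcal L$.

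Conversely, let $M\in\mathcal L^\circ$. By approximation, $M\cdot G\ge0$ on the law $\sigma\in\partial f(\xi)+\gamma\zeta$, $\tau\in\partial h(\zeta)-\gamma\xi$, for all closed proper convex $f$ and $h$. We make three choices.

First take $\gamma=0$, $h=0$, and for $f$ the indicator function of $0$. Only $G^{12}$ is nonzero, and it can be any matrix of rank one. Thus $M^{12}=0$, and likewise $M^{21}=0$.

Next take $f=h=0$ and $\gamma=1$. Then $M\cdot G=\sum(M^{11}_{ik}-M^{22}_{ki})\,\zeta_i\cdot\xi_k$, with $\xi_k$ and $\zeta_i$ arbitrary. Thus $M^{22}=(M^{11})^T$, and $M\cdot G=M^{11}\cdot H$ identically.

Finally take $\gamma=0$, $h=0$ and $f$ arbitrary. By Lemma 6.2, $M^{11}$ comes from a circulation. By the same lemma, $M^{11}\cdot H\ge0$ on every $T_F$. Theorem 3.2 now gives $T_F\in\operatorname{cl}\mathcal L$. □

The approximating effective laws are themselves of the form $T_{F_\nu}$. Their convergence to $T_F$ can be read as epi/hypo-convergence of the $F_\nu$, in the extended sense and up to additive constants, by Attouch's theorem [**3**] and the bicontinuity of partial conjugation [**5**].

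Our last application is a nonlinear, high-contrast counterpart of the theorem of Marino and Spagnolo. Let $\mathcal I$ be the class of the laws $\partial f$, where $f$ is finite and strongly convex, has at most quadratic growth, and depends only on $|e|$.

6.8 THEOREM. *Suppose we are in case* (E), *or in case* (C) *with $m=1$. Then $\operatorname{cl}\mathcal I$ consists of the subdifferentials of all even closed proper convex functions.*

PROOF. The effective laws are cyclically monotone and invariant under $(e,j)\mapsto(-e,-j)$. Their limits have the same properties, and so they are subdifferentials of even functions.

Conversely, let $f$ be even, closed, proper and convex. We may assume $f(0)=0$, so that $f\ge0$ and $f^*\ge0$. For points $(e_i,j_i)\in\partial f$, put $a_k=f(e_k)$ and $a_i^*=f^*(j_i)$. Fenchel's inequality gives
$$|G_{ik}|\le a_i^*+a_k,\qquad G_{ii}=a_i^*+a_i.$$
Dividing each entry in the ratio $a_k:a_i^*$, we write $G=G'+G''$ with
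$$|G'_{ik}|\le a_k=G'_{kk},\qquad|G''_{ik}|\le a_i^*=G''_{ii}.$$

Fix a unit vector $n\in W$ and an index $k$ with $a_k>0$. Take the $k$th field equal to $a_kn$, the other fields zero, and the $i$th flux equal to $(G'_{ik}/a_k)n$. These points lie in $\partial|\cdot|$. Their Gram matrix has the same $k$th column as $G'$, and its other columns vanish. Thus $G'$ is a sum of Gram matrices of $\partial|\cdot|$. In the same way, row by row, $G''$ is a sum of Gram matrices of the inverse law.

Both laws are subdifferentials of radial convex functions, hence limits of members of $\mathcal I$. Therefore $M\cdot G\ge0$ for every $M\in\mathcal I^\circ$, and Theorem 3.2 applies. □

**Appendix.** The first lemma is standard. The other two reduce a charge to its moment: exactly in case (E), and after averaging in case (C).

A.1 LEMMA. *Suppose $O$ is the interior of a box or a connected finite union of open balls, and that $f\in L^q(O;\mathbb R^m)$ annihilates $\mathcal R$. Then there is $j\in L^q(O;W)$ with $\|j\|_q\le C_O\|f\|_q$ such that, after extension by zero, $\operatorname{div}j=f$ in $\mathbb R^d$. One may take $C_{y_0+\ell O}=\ell C_O$.*

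PROOF. For balls and boxes, the inequalities of Poincaré and Korn give
$$\inf_{\psi\in\mathcal R}\|\varphi-\psi\|_{L^p(O)}\le C_O\|D\varphi\|_{L^p(O)}$$
for all smooth $\varphi$. This inequality passes to the union of two overlapping bounded open sets, because all norms on $\mathcal R$ are equivalent. Its constant scales as stated. The linear form $D\varphi|_O\mapsto-\int f\cdot\varphi$ is therefore well defined, with norm at most $C_O\|f\|_q$. Extend it to $L^p(O;W)$ by the Hahn–Banach theorem, and let $j$ represent the extension. □

A.2 LEMMA. *In case* (E), *every charge of zero moment is a finite sum of charges* (4.6).

PROOF. A real multiple of a charge (4.6) is of the same form. So it suffices to show that a linear form vanishing on all of them vanishes on every charge of zero moment. The linear forms on finitely supported functions are $\rho\mapsto\sum_v\sum_i\rho(v)_i\cdot\Phi_i(v)$, with arbitrary maps $\Phi_i:V\to\mathbb R^d$. Since charges have sum zero, we may assume $\Phi_i(0)=0$.

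Fix $i$, and write $vt=(v_k\cdot t)_k\in\mathbb R^N$. Vanishing on (4.6) means that for every $t\ne0$ there is a function $\phi_t$ on $\mathbb R^N$ such that
$$t\cdot\Phi_i(v)=\phi_t(vt),\qquad\phi_t(0)=0.$$
Take $t=b_s+\lambda b_{s'}$ with $s\ne s'$. The vectors $x=vb_s$ and $x'=vb_{s'}$ can be chosen independently, so
$$\phi_{b_s}(x)+\lambda\,\phi_{b_{s'}}(x')=\phi_t(x+\lambda x')\quad\text{for all }x,x'\in\mathbb R^N.$$
Setting $x'=0$ gives $\phi_t=\phi_{b_s}$. Setting $x=0$ and $\lambda=1$ then gives $\phi_{b_{s'}}=\phi_{b_s}$. The identity now says that this common function is linear.

Hence $\Phi_i(v)=\sum_ka_{ik}v_k$ with real coefficients $a_{ik}$. The linear form is $-\sum a_{ik}\mu(\rho)_{ik}$, as required. □

A.3 LEMMA. *In case* (C), *suppose $\rho$ is a charge with rational support and zero moment, and let $\varepsilon>0$. Then there is a finitely supported probability measure $\pi$ on $V$ such that $\pi*\rho$ is a finite sum of terms $c(\delta_o-\delta_{o+v})$ with $\sum|c||v|\le\varepsilon$.*

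PROOF. Identify $V$ with $\mathbb R^n$, $n=mN$. The support of $\rho$ lies in a lattice $h\mathbb Z^n$. Identify finitely supported functions on this lattice with Laurent polynomials in $X_1,\dots,X_n$, so that convolution becomes multiplication.

We have $\sum\rho(v)=0$. In case (C), zero moment means $\sum\rho(v)\otimes v=0$. Thus the $V$-valued Laurent polynomial $\rho$ vanishes at $(1,\dots,1)$ together with its first derivatives. Multiplying by a monomial and using Taylor's formula, we obtain
$$\rho=\sum_{a,b}(1-X_a)(1-X_b)\gamma_{ab}$$
with $V$-valued Laurent polynomials $\gamma_{ab}$.

Let $\pi$ be uniform on $h\{1,\dots,L\}^n$. Then $(1-X_b)\pi$ has $\ell^1$ norm $2/L$. Consequently
$$\pi*\rho=\sum_a(1-X_a)\gamma_a,\qquad\sum_a\|\gamma_a\|_{\ell^1}\le\frac2L\sum_{a,b}\|\gamma_{ab}\|_{\ell^1}.$$
Each monomial of $\gamma_a$, with coefficient $c$, contributes a term $c(\delta_o-\delta_{o+v})$ with $|v|=h$. Take $L$ large. □
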